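# A Short Proof that Learning to Play Nash Equilibrium Requires Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players repeat a two-by-two game. Each uses a finite automaton that is told only its owner's payoffs. Sadzik showed that a single pair of automata converging to approximate equilibrium in every game gives rise to factorially many such pairs, of the same size, which are mutually incompatible: no opponent converges with two of them. We give a short proof of this theorem, with a larger bound. It uses a greedy choice of intervals and the recurrent classes of a finite Markov chain.

## 1 Introduction

Suppose that two players meet repeatedly, see each other's actions, and know only their own payoffs. To settle on a mixed equilibrium, each must find the mixture that makes the other indifferent. Their early actions must therefore carry information about payoffs, and the players must agree on how to read it.

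Sadzik [9, Theorem 1] measured how much agreement is needed. Assume that some pair of automata with $c$ states each converges to a supported $\varepsilon$-Nash equilibrium in all two-by-two games. Then there are at least $\lfloor \frac1{6\varepsilon}-3\rfloor!^2$ such pairs, again with $c$ states each, such that no opponent reaches even a supported $2\varepsilon$-Nash equilibrium in all games with two of them. Since $c$ may be the least possible size, agreeing to use the simplest automata does not solve the coordination problem.

We reprove this theorem with the bound $\lfloor \frac1{4\varepsilon}-\frac12\rfloor!^2$. We keep the underlying idea of [9]: a player acts as if she had different payoffs, selected by a permutation, and her partner's play function undoes the permutation. In [9] this is carried out with an explicit geometric grid of mixed actions, piecewise-defined payoff functions fitted to the grid, estimates at three levels of tolerance, and an analysis of absorbing sets of states. Three observations remove the need for all of these.

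* The given automata use finitely many mixed actions. A greedy choice among them replaces the grid, and the number of points chosen need not be estimated.
* Changing mixed actions without changing their supports leaves the recurrent classes intact. Convergence of the new pairs then reduces to a check on the stage game.
* If both players use the same permutation, incompatibility has a single cause: two automata assign one starting state to payoffs that call for different answers.

Some of the tools are borrowed, although we prove what we use of them. The greedy choice is the standard proof of Gallai's theorem on piercing intervals (see [4]). We use the permutations that preserve parity, which form a known permutation code (Kløve, Lin, Tsai and Tzeng [8, Example 1]). In Corollary 2, which shows that the number of incompatible pairs grows exponentially with the number of states, we use the jointly controlled lottery of Aumann, Maschler and Stearns [1].

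The restriction to own payoffs, called uncoupledness, comes from Hart and Mas-Colell [6], [7]. Babichenko [2] studies how many states uncoupled automata need to reach pure equilibria. Conitzer and Sandholm [3] and Hart and Mansour [5] treat learning as communication and bound its duration. We know of no proof of Sadzik's theorem other than the original one. His further theorems, on Bayesian rational strategies and on noisy strategies, are not treated here.

Section 2 gives the definitions, Section 3 states the results, and Section 4 contains the proofs.

## 2 Framework

Let $\mathcal G^2$ be the set of games $(g_1,g_2)$ with $g_i:\{1,2\}^2\to[0,1]$. We identify a mixed action with the probability it gives to action 1, so the pure actions correspond to the numbers $1$ and $0$. For $\eta>0$, a pair $(p,q)\in[0,1]^2$ is a *supported $\eta$-Nash equilibrium* if every action used with positive probability falls short of the best-reply payoff by strictly less than $\eta$. We abbreviate this to *$\eta$-equilibrium*. The following definitions are those of [9].

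**Definition 1.** A *learning strategy* $L=(\Omega,s,\phi,\pi)$ has a finite set of states $\Omega$, a start function $s:\mathcal G^2\to\Omega$, a transition function $\phi:\Omega\times\{1,2\}^2\to\Delta(\Omega)$ and a play function $\pi:\Omega\to[0,1]$. Its *complexity* is $|\Omega|$. It is *uncoupled* if $s$ depends only on its owner's payoff function $g_i$, in which case we write $s(g_i)$.

In state $\omega$ the strategy draws an action according to $\pi(\omega)$, observes the action pair $a$, and draws its next state from $\phi(\omega,a)$. The two players randomize independently.

**Definition 2.** A pair of learning strategies *converges to $\eta$-equilibrium* if, in every game of $\mathcal G^2$, the pair of mixed actions played almost surely has a limit, and this limit is an $\eta$-equilibrium.

The last definition is needed only for Corollary 1.

**Definition 3.** The *value* of a pair of strategies is the supremum of $1-\eta$ over those $\eta\le1$ for which it converges to $\eta$-equilibrium, or $0$ if there are none. Let $\mathbb L_1,\mathbb L_2$ be finite sets of strategies for the two players. Let $Q_1(\varepsilon)$ be the least size of a set $Y\subseteq\mathbb L_1$ with this property: each member of $\mathbb L_2$ that has value at least $1-\varepsilon$ with some member of $\mathbb L_1$ has value at least $1-2\varepsilon$ with some member of $Y$. Define $Q_2(\varepsilon)$ symmetrically. The *coordination measure* is $Q(\varepsilon)=\min\{Q_1(\varepsilon),Q_2(\varepsilon)\}$.

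## 3 Strong Convergence

### 3.1 Strategies of a Given Complexity

**Theorem 1.** *Let $0<2\varepsilon\le\delta\le1$ and $K=\lfloor\frac1{2\delta}-\frac12\rfloor$. Assume that some pair of uncoupled learning strategies of complexity $c$ converges to $\varepsilon$-equilibrium. Then there are $M=K!^2$ pairs $(L_1^m,L_2^m)$ of uncoupled learning strategies of complexity $c$ with these properties:*

*i) every pair $(L_1^m,L_2^m)$ converges to $\varepsilon$-equilibrium;*

*ii) for each uncoupled $L_2$, the pair $(L_1^m,L_2)$ converges to $\delta$-equilibrium for at most one $m$, and the same holds with the players exchanged.*

Taking $\delta=2\varepsilon$ gives Theorem 1 of [9] on its whole range $0<\varepsilon<1/3$, since then $K>\frac1{4\varepsilon}-\frac32>\frac1{6\varepsilon}-2$. The superexponential estimate also follows. If $\varepsilon\le1/10$, which covers every $\varepsilon$ for which the factorial bound of [9] exceeds 1, then $K\ge2$ and $1/\varepsilon<4K+6\le7K\le K^4$. Hence
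$$M=\prod_{j=1}^K j(K+1-j)\ \ge\ K^K\ >\ (1/\varepsilon)^{1/(28\varepsilon)}.$$

**Corollary 1.** *Let $0<\varepsilon<1/3$, and let $c$ be as in Theorem 1. There are finite sets $\mathbb L_1,\mathbb L_2$ of uncoupled strategies of complexity $c$ such that $Q(\varepsilon)\ge\lfloor\frac1{6\varepsilon}-\frac12\rfloor!^2$ for any two finite sets of uncoupled strategies that contain them.*

**Remark 1.** As in [9, Remark 1], the pairs can be chosen so that ii) also covers opponents with infinitely many states. Convergence in ii) may then be replaced by the following condition: in every game, almost surely, the rounds in which the mixed actions form a $\delta$-equilibrium have lower density greater than $1/2$.

The proof of Theorem 1 runs as follows. We sort the payoff functions that have no nearly dominant action into classes. One mixed action $x_n$ of the opponent makes every member of class $n$ nearly indifferent. The classes also have representatives $h_n$, no two of which are made nearly indifferent by the same mixed action of the given automata. So when a player acts as $h_n$ and play ends up mixed, her partner's final mixed action identifies $n$. The given automata can thus transmit a class under any permutation of the class names, and the partner can answer with the appropriate $x_n$. An outsider who faces two sufficiently different permutations receives the same message in two situations that require different answers.

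### 3.2 Growing Complexity

**Corollary 2.** *Fix $0<\varepsilon\le1/10$. There is $\gamma>0$ such that, for all sufficiently large $C$, there are at least $2^{\gamma C}$ pairs of uncoupled strategies of complexity $C$ that satisfy i) and ii) with $\delta=2\varepsilon$.*

For fixed $\varepsilon$, Theorem 3 of [9] has an exponent of order $C/\log C$. The pairs constructed there are in addition Bayesian equilibria of the repeated game, which we do not claim for ours.

## 4 Appendix

A player's *advantage function* $d(q)$ is her payoff from action 1 minus her payoff from action 2 when the opponent plays $q$. It is an affine map $[0,1]\to[-1,1]$. Every such map $d$ occurs, for instance when the two actions pay $(1+d)/2$ and $(1-d)/2$. We use $d$ also as the name of this particular payoff function.

In a game with advantage functions $d_1,d_2$, the pair $(p,q)$ is an $\eta$-equilibrium exactly when
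$$
\begin{aligned}
d_1(q)\ge\eta&\Rightarrow p=1, &\qquad d_1(q)\le-\eta&\Rightarrow p=0,\\
d_2(p)\ge\eta&\Rightarrow q=1, &\qquad d_2(p)\le-\eta&\Rightarrow q=0.
\end{aligned}\tag{1}
$$
Throughout, $v(p)=1-2p$.

**Lemma 1.** *If $d(0)\le-\eta$ and $d(1)\ge\eta$, the $\eta$-equilibria of the game $(d,v)$ are the pairs $(p,q)$ with $|v(p)|<\eta$ and $|d(q)|<\eta$.*

**Proof.** Such pairs satisfy (1) vacuously. Conversely, (1) gives $p=1\Rightarrow q=0\Rightarrow p=0\Rightarrow q=1\Rightarrow p=1$. So in an $\eta$-equilibrium neither $p$ nor $q$ is pure, and no premise in (1) holds. ∎

Given two learning strategies and a game, the pair of states is a finite Markov chain. Call its recurrent classes that are reachable from the starting pair the *final classes*.

**Lemma 2.** *A pair of strategies converges to $\eta$-equilibrium if and only if, in every game, play on each final class is constant and is an $\eta$-equilibrium. The final classes are determined by the starting states, the transition functions and the supports of the mixed actions $\pi_i(\omega)$.*

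**Proof.** The chain almost surely enters a final class and visits all its elements infinitely often, and it enters each final class with positive probability. This gives the first statement. For the second, the transition functions and the supports determine which steps of the chain have positive probability. ∎

### 4.1 Theorem 1

**Proof.** (Theorem 1) Let $L_i^0=(\Omega_i,s_i,\phi_i,\pi_i)$, $i=1,2$, be the given pair, and let $X$ be the finite set $\pi_1(\Omega_1)\cup\pi_2(\Omega_2)$. Call an advantage function $d$ *crossing* if one of $d(0),d(1)$ is at most $-\varepsilon$ and the other is at least $\varepsilon$. For such $d$ put
$$I(d)=\{x\in X:\ |d(x)|<\varepsilon\}.$$
This set lies in $(0,1)$ and consists of consecutive elements of $X$. It is also nonempty. Indeed, since $I(-d)=I(d)$, we may take $d$ increasing. By Lemma 1, $I(d)$ then contains player 2's limiting mixed action when the given pair plays $(d,v)$.

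**Claim 1.** *The crossing functions can be divided into classes $1,\dots,N$, with a member $h_n$ and a point $x_n$ for each class, so that $x_n\in I(d)$ for every $d$ in class $n$, and the sets $I(h_1),\dots,I(h_N)$ are disjoint.*

At step $n$, choose among the unclassified crossing functions an $h_n$ that minimizes $\max I(h_n)$, and let $x_n=\max I(h_n)$. Class $n$ consists of all unclassified $d$ with $x_n\in I(d)$. Any $d$ left over has $\max I(d)\ge x_n$ and $x_n\notin I(d)$, so $I(d)$ lies wholly to the right of $x_n$. Hence the sets $I(h_n)$ are disjoint. Since $X$ is finite, the process ends. This proves Claim 1.

*The permutations.* For $j=1,\dots,2K$ let
$$u_j(q)=q-j\delta .$$
As $(2K+1)\delta\le1$, these are advantage functions with $u_j(0)\le-\delta$ and $u_j(1)\ge\delta$. They are therefore crossing. The sets $I(u_j)$ are disjoint because $\delta\ge2\varepsilon$, so the $u_j$ lie in different classes. Renumber the classes so that $u_j$ lies in class $j$.

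Let $\Sigma$ be the set of permutations of $\{1,\dots,N\}$ that preserve parity and fix every $n>2K$. It has $K!^2$ elements.

*The strategies.* Fix $\sigma\in\Sigma$. Give each advantage function $d$ a *surrogate* $d^\sigma$ as follows.

* If $d$ is crossing and lies in class $n$, let $d^\sigma=\pm h_{\sigma(n)}$, choosing the sign so that $d^\sigma$ and $d$ slope in the same direction.
* If $d>-\varepsilon$ on $[0,1]$, let $d^\sigma\equiv1$.
* In the remaining case $d<\varepsilon$ on $[0,1]$, and we let $d^\sigma\equiv-1$.

Define $\theta^\sigma:X\to X$ to take the value $x_n$ on $I(h_{\sigma(n)})$, for each $n$, and to fix all other points. This is well defined by Claim 1. It preserves supports, since it only moves points of $(0,1)$ to points of $(0,1)$. Set
$$L_i^\sigma=(\Omega_i,\ s_i^\sigma,\ \phi_i,\ \theta^\sigma\circ\pi_i),\qquad s_i^\sigma(g_i)=s_i(d_i^\sigma),$$
where $d_i$ is the advantage function of $g_i$. These strategies are uncoupled and have complexity $c$.

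**Claim 2.** *The pair $(L_1^\sigma,L_2^\sigma)$ converges to $\varepsilon$-equilibrium.*

Take a game with advantage functions $d_1,d_2$, and a final class of $(L_1^\sigma,L_2^\sigma)$ in it. By Lemma 2 this is also a final class of $(L_1^0,L_2^0)$ in the game $(d_1^\sigma,d_2^\sigma)$. On this class the given pair plays a constant $\varepsilon$-equilibrium $(p,q)$ of $(d_1^\sigma,d_2^\sigma)$, and the new pair plays $(\theta^\sigma(p),\theta^\sigma(q))$. We show that the latter is an $\varepsilon$-equilibrium of the true game.

By construction, at each pure $z\in\{0,1\}$,
$$
\text{either }\ d^\sigma(z)\ge\varepsilon\ \text{ and }\ d(z)>-\varepsilon,\qquad\text{or }\ d^\sigma(z)\le-\varepsilon\ \text{ and }\ d(z)<\varepsilon .
$$
In terms of (1), against a pure action the surrogate forces a pure reply, and the true payoffs permit that reply. So if one of $p,q$ is pure, then both are, $\theta^\sigma$ fixes them, and they form an $\varepsilon$-equilibrium of the true game.

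If neither is pure, (1) gives $|d_1^\sigma(q)|<\varepsilon$. Then $d_1^\sigma$ is not a constant $\pm1$, so $d_1$ lies in some class $n$ and $q\in I(h_{\sigma(n)})$. Hence $\theta^\sigma(q)=x_n\in I(d_1)$. In the same way $\theta^\sigma(p)\in I(d_2)$, so (1) holds vacuously in the true game. Claim 2 now follows from Lemma 2.

**Claim 3.** *If $\sigma\ne\tau$ in $\Sigma$, no uncoupled $L_2$ converges to $\delta$-equilibrium with both $L_1^\sigma$ and $L_1^\tau$.*

Choose $j\ne k$ with $\sigma(j)=\tau(k)$. Both are at most $2K$ and they have the same parity, so $|j-k|\ge2$. Moreover $u_j^\sigma=u_k^\tau$. Compare
$$(L_1^\sigma,L_2)\ \text{ in the game }(u_j,v)\qquad\text{with}\qquad(L_1^\tau,L_2)\ \text{ in the game }(u_k,v).\tag{2}$$
The two chains have the same starting states, transition functions and supports, and hence the same final classes. Let $q$ be a mixed action that $L_2$ plays in one of these classes. If both pairs converged to $\delta$-equilibrium, Lemmas 1 and 2 would give
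$$|q-j\delta|<\delta\quad\text{and}\quad|q-k\delta|<\delta .$$
This contradicts $|j-k|\ge2$ and proves Claim 3.

The same argument applies with the players exchanged. The pairs $(L_1^\sigma,L_2^\sigma)$, $\sigma\in\Sigma$, therefore satisfy i) and ii). ∎

### 4.2 Corollaries 1 and 2

**Proof.** (Corollary 1) Apply Theorem 1 with $\delta=3\varepsilon$, and let $\mathbb L_i=\{L_i^m:m\le M\}$. Each $L_2^m$ has value at least $1-\varepsilon$ with $L_1^m$. A pair of value at least $1-2\varepsilon$ converges to $3\varepsilon$-equilibrium, so by ii) an uncoupled strategy attains such a value with at most one $L_2^m$. Thus $Q_1(\varepsilon)\ge M$, and likewise $Q_2(\varepsilon)\ge M$. ∎

**Proof.** (Corollary 2) First, some uncoupled pair converges to $\varepsilon$-equilibrium. Each player rounds $d(0)$ and $d(1)$ to a fixed finite grid, with error less than $\varepsilon$, and announces them in binary through her first actions. Both then play forever a fixed Nash equilibrium of the rounded game, which satisfies (1) for the true game. So for some $c$, Theorem 1 provides two pairs $(A_1,A_2)$ and $(B_1,B_2)$ of complexity $c$ that satisfy i) and ii) with $\delta=2\varepsilon$.

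For each map $F:\{0,1\}^n\to\{A,B\}$ define $L_i^F$ as follows. It plays $1/2$ for $n$ rounds and records, as a word $w\in\{0,1\}^n$, the rounds in which the two actions agreed. It then starts $A_i$ or $B_i$, according to $F(w)$. During the first phase it stores a partial word and two starting states, so $c^22^n+2c$ states suffice. Every pair $(L_1^F,L_2^F)$ satisfies i).

Suppose that an uncoupled $L_2$ converges to $2\varepsilon$-equilibrium with $L_1^F$ and with $L_1^{F'}$, where $F(w)=A$ and $F'(w)=B$. Consider the joint law of the recorded word and the state of $L_2$ after $n$ rounds. It depends neither on $F$ nor on player 1's payoffs, and it gives $w$ probability $2^{-n}$. For each $g_2$, pick a state of $L_2$ that occurs together with $w$ with positive probability, and make it the starting state for $g_2$. The resulting uncoupled strategy converges to $2\varepsilon$-equilibrium with both $A_1$ and $B_1$, a contradiction. By symmetry, ii) holds.

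Finally, take the largest $n$ with $c^22^n+2c\le C$ and add unused states. The number of pairs is $2^{2^n}>2^{(C-2c)/(2c^2)}$. ∎

### 4.3 Remark 1

**Proof.** (Remark 1) Call a state $\omega$ of $L_i^0$ *settled* if every state reachable from it, under any sequence of action pairs, also plays $\pi_i(\omega)$. Modify $L_i^\sigma$ by applying $\theta^\sigma$ only at settled states. Supports are still preserved. On a final class where neither mixed action is pure, every action pair has positive probability, so all states occurring in that class are settled. The proof of Claim 2 therefore still applies.

Suppose that an uncoupled $L_2$, possibly infinite, satisfies the density condition in both processes in (2). This covers the case of convergence, because the two sets of $\delta$-equilibria are open by Lemma 1.

The two processes have the same law until player 1 first enters a settled state. Suppose that this state is $\omega$ with positive probability. From then on she plays $p=\theta^\sigma(\pi_1(\omega))$ forever in one process, and $p'=\theta^\tau(\pi_1(\omega))$ forever in the other. Lemma 1 gives $|v(p)|<\delta$ and $|v(p')|<\delta$, so $|p-p'|<\delta$.

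If $p\ne p'$, then $p=x_a$ and $p'=x_b$ for distinct $a,b\le2K$ of equal parity. Since $x_a\in I(u_a)$ and $x_b\in I(u_b)$, this would give $|p-p'|>2\delta-2\varepsilon\ge\delta$. Hence $p=p'$, and the two processes have the same law throughout.

By Lemma 1 and $|j-k|\ge2$, the two games in (2) have disjoint sets of $\delta$-equilibria. One process cannot visit each of them with lower density greater than $1/2$. This contradiction, and its counterpart with the players exchanged, prove the remark. ∎

## References

[1] R. J. Aumann and M. Maschler, with R. E. Stearns, *Repeated Games with Incomplete Information*, MIT Press, 1995.

[2] Y. Babichenko, Uncoupled automata and pure Nash equilibria, *International Journal of Game Theory* 39 (2010), 483–502.

[3] V. Conitzer and T. Sandholm, Communication complexity as a lower bound for learning in games, *Proceedings of the International Conference on Machine Learning*, 2004.

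[4] A. Hajnal and J. Surányi, Über die Auflösung von Graphen in vollständige Teilgraphen, *Annales Univ. Sci. Budapest, Sectio Mathematica* 1 (1958), 113–121.

[5] S. Hart and Y. Mansour, The communication complexity of uncoupled Nash equilibrium procedures, *Proceedings of the ACM Symposium on Theory of Computing*, 2007.

[6] S. Hart and A. Mas-Colell, Uncoupled dynamics do not lead to Nash equilibrium, *American Economic Review* 93 (2003), 1830–1836.

[7] S. Hart and A. Mas-Colell, Stochastic uncoupled dynamics and Nash equilibrium, *Games and Economic Behavior* 57 (2006), 286–303.

[8] T. Kløve, T.-T. Lin, S.-C. Tsai and W.-G. Tzeng, Permutation arrays under the Chebyshev distance, arXiv:0907.2682.

[9] T. Sadzik, Coordination in learning to play Nash equilibrium, working paper, Graduate School of Business, Stanford University, November 2007.
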